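# Decoupling the Quasi-Dimension: The Optimal Margin Bound for Online Matrix Completion with Side Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to a universal constant, the best dimension-free margin bound for online binary matrix completion with side information. Suppose that a real matrix $V=PQ^\top$ predicts the labels with unit margin. A learner who is told $Q$ can learn $P$ with a Perceptron, and vice versa. The quasi-dimension bound $\mathcal D/\gamma^2$ of Herbster, Pasteris and Tse is the sum of these two Perceptron bounds at one common factorization. We show that the two factorizations may be chosen independently. The resulting quantity $\mathcal D^\star(V)$ is a squared norm and can be polynomially smaller than $\mathcal D/\gamma^2$. We give a parameter-free algorithm that makes at most $72\,\mathcal D^\star(V)$ mistakes, in both the transductive and the inductive setting, and we prove a corresponding regret bound. Conversely, every margin bound that does not grow under averaging rows or columns, or under adding irrelevant features, is at least $\mathcal D^\star(V)/2$ at every matrix and every pair of kernels.

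## 1 Introduction

We study the online prediction of the entries of a binary matrix. On each trial the learner is given a row and a column, predicts a sign, and then sees the label. Side information comes as one kernel on the rows and another on the columns. In a recommender system, these might compare users by their demographics and movies by their casts. In the *transductive* model both kernel matrices are known at the outset. In the *inductive* model the learner knows only the kernel functions, and new rows and columns keep arriving.

Herbster, Pasteris and Tse [1] proved a mistake bound of $O(\frac{\mathcal D}{\gamma^2}\log(m+n))$ for an $m\times n$ matrix, where $\gamma$ is a margin and $\mathcal D$ is their *quasi-dimension*. The term $\mathcal D/\gamma^2$ can be read as follows. Factor the comparator as $V=PQ^\top$. If the column factors $Q$ were revealed, learning $P$ would be a linear problem, with a mistake bound given by Novikoff's theorem [2]. The same holds with the roles exchanged, and $\mathcal D/\gamma^2$ is the sum of the two bounds.

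These two hypothetical learners generally prefer different factorizations, since each wants the revealed factor to have short rows. This leads to our question. *Must they use the same factorization, and if not, what is the best quantity that can replace the quasi-dimension bound?*

In Theorem 1 we show that each may use its own. We call the sum of the two separately optimized Perceptron bounds the *decoupled dimension* $\mathcal D^\star(V)$. A learner who is told neither factor makes at most $72\,\mathcal D^\star(V)$ mistakes. It needs no estimate of the margin, of the quasi-dimension, or of the number of rows and columns. In Theorem 3 we show that no further improvement of this kind is possible: among all margin bounds with a natural monotonicity property, ours is *pointwise* smallest up to a factor of $144$.

Decoupling has concrete consequences. For a matrix with $k\times\ell$ latent blocks and general kernels, the upper bound $\mathcal D^\circ$ that [1] gives for the quasi-dimension becomes a mistake bound by itself, up to a constant. This removes both the logarithm and the factor $1/\gamma^2$, which can be as large as $\min(k,\ell)$. The result is also new without side information. If a matrix consists of hidden communities of unequal difficulty, the learner pays for their average squared margin complexity instead of the largest one.

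After reviewing related work, we fix notation in Section 2. Section 3 contains the algorithm and its guarantees, and Section 4 contains the lower bounds. Section 5 treats latent block structure and separates the new bound from the earlier ones. The longer proofs are in the appendices.

### Related literature

Without side information, Hazan, Kale and Shalev-Shwartz [3] proved regret $O(\sqrt{\beta\tau T\log(m+n)})$ for $(\beta,\tau)$-decomposable matrices, and [4] gave mistake bounds in terms of margin complexity. Log-determinant regularization removes the logarithm from bounds of this type [5, 6]. The result closest to ours is that of Liu, Moridomi, Hatano and Takimoto [7], who used this regularizer to sharpen the bound of [1] to $O(\mathcal D/\gamma^2)$ in the transductive model with tuned parameters. That bound is optimal as a function of the two numbers $\mathcal D$ and $\gamma$. We ask for the optimal function of the comparator and the kernels. All of these bounds rest on a single factorization or decomposition of the comparator. Other approaches include the Perceptron with a product kernel [8], adaptive trace-norm regret bounds [9], and batch bounds for inductive completion [10].

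With identity kernels, each half of $\mathcal D^\star$ is the square of a known norm. Up to scaling, it is the factorization norm $\gamma_F$ used in differential privacy [11], and it belongs to the family of local max norms [12]. Defining a regularizer by minimizing over a preconditioner follows multi-task feature learning [13]. The passage from strong convexity to online bounds is standard [14], also for regularizers that change over time [15], and our randomized prediction rule is taken from [1]. The main new ingredient is a regularizer made of two terms whose sum has dimension-free strong convexity, although neither term does.

## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$ and $[a]_+=\max(a,0)$, and $[\text{pred}]$ is the indicator of a predicate. For a matrix $X$, the $i$th row is $X_i$, the Frobenius norm is $\|X\|$, the trace norm is $\|X\|_1$, and $\|X\|_{2,\infty}=\max_i\|X_i\|$. We set $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. The max-norm is $\|V\|_{\max}=\min_{PQ^\top=V}\|P\|_{2,\infty}\|Q\|_{2,\infty}$. Factorizations may have any inner dimension. For a sign matrix $U$, let $\mathrm{SP}^1(U)=\{V:V_{ij}U_{ij}\ge1\text{ for all }i,j\}$. The margin complexity $\operatorname{mc}(U)$ is the least max-norm in $\mathrm{SP}^1(U)$.

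The examples are $(i_t,j_t,y_t)\in[m]\times[n]\times\{-1,1\}$ for $t\in[T]$. The hinge loss of a comparator $V\in\mathbb R^{m\times n}$ is
$$h(V)=\sum_{t=1}^T[1-y_tV_{i_tj_t}]_+ .$$

As in [1], the side information consists of positive definite matrices $M$ and $N$, whose inverses are the kernel matrices. Put $\mathcal R_M=\max_i(M^{-1})_{ii}$, and define $\mathcal R_N$ likewise. The row and column *features*
$$x_i=\frac{M^{-1/2}e_i}{\sqrt{\mathcal R_M}},\qquad z_j=\frac{N^{-1/2}e_j}{\sqrt{\mathcal R_N}}$$
have norm at most one. The quasi-dimension of [1] is
$$\mathcal D^\gamma_{M,N}(V)=\min_{\hat P\hat Q^\top=\gamma V}\ \mathcal R_M\operatorname{tr}(\hat P^\top M\hat P)+\mathcal R_N\operatorname{tr}(\hat Q^\top N\hat Q),$$
where all rows of $\hat P$ and $\hat Q$ are unit vectors. It is finite only if $\|V\|_{\max}\le1/\gamma$.

We define the *one-sided cost* and the *decoupled dimension* by
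$$\rho_M(V)=\inf_{PQ^\top=V}\mathcal R_M\operatorname{tr}(P^\top MP)\,\|Q\|_{2,\infty}^2,\qquad \mathcal D^\star_{M,N}(V)=\rho_M(V)+\rho_N(V^\top).\tag{1}$$
The expression inside the infimum is Novikoff's bound for a Perceptron that knows $Q$ and uses the features $x_i\otimes Q_j$. We drop the subscripts $M,N$ when they are clear.

By rescaling the factors, $2\sqrt{\rho_M(V)}$ is the infimum of $\mathcal R_M\operatorname{tr}(P^\top MP)+\|Q\|_{2,\infty}^2$. Concatenating two factorizations then gives the triangle inequality. Hence $\sqrt{\rho_M}$ and $\sqrt{\mathcal D^\star}$ are norms.

We will compare $\mathcal D^\star$ with its single-factorization version and with Novikoff's bound for the product kernel:
$$\begin{aligned}\mathcal D^{\rm c}(V)&=\inf_{PQ^\top=V}\ \mathcal R_M\operatorname{tr}(P^\top MP)\|Q\|_{2,\infty}^2+\mathcal R_N\operatorname{tr}(Q^\top NQ)\|P\|_{2,\infty}^2,\\ \mathcal D^\otimes(V)&=\mathcal R_M\mathcal R_N\operatorname{tr}(V^\top MVN).\end{aligned}$$
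For every $\gamma>0$,
$$\mathcal D^\star(V)\le\mathcal D^{\rm c}(V)\le\frac{\mathcal D^\gamma(V)}{\gamma^2},\qquad \mathcal D^\star(V)\le2\,\mathcal D^\otimes(V).\tag{2}$$
For the second inequality take $(P,Q)=(\hat P/\gamma,\hat Q)$. For the third take $(P,Q)=(VN^{1/2},N^{-1/2})$ in $\rho_M$, and argue symmetrically for $\rho_N$. With identity kernels, a $(\beta,\tau)$-decomposition [3] yields factors with squared row norms at most $2\beta$ and squared Frobenius norms at most $\tau$, so that $\mathcal D^{\rm c}\le4\beta\tau$.

## 3 Decoupled Matrix Completion

Let $\mathcal X$ be a finite set of vectors of norm at most one. A symmetric operator $L$ on $\operatorname{span}\mathcal X$ is *admissible* for $\mathcal X$ if
$$L\succeq I\qquad\text{and}\qquad\|Lx-x\|\le1\ \text{ for all }x\in\mathcal X.$$
Given two such sets $\mathcal X,\mathcal Z$ and a linear map $W:\operatorname{span}\mathcal Z\to\operatorname{span}\mathcal X$, define
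$$\Psi_{\mathcal X,\mathcal Z}(W)=\min_{L_1}\|L_1^{-1}W\|^2+\min_{L_2}\|WL_2^{-1}\|^2,\tag{3}$$
where $L_1$ is admissible for $\mathcal X$ and $L_2$ is admissible for $\mathcal Z$. Algorithm 1 follows the regularized leader with this regularizer. Freezing $L_1=L_2=I$ would give the product-kernel Perceptron.

---

**Algorithm 1.** Matrix completion with the decoupled regularizer.

**Parameters:** a learning rate $\eta>0$ and a mode, *conservative* or *non-conservative*.

**Initialization:** $\mathbb M\leftarrow\emptyset$ (mistakes) and $\mathbb U\leftarrow\emptyset$ (updates).

**For** $t=1,\dots,T$:

- Receive $(i_t,j_t)$.
- Let $\mathcal X_t=\{x_{i_s}:s\in\mathbb U\cup\{t\}\}$, $\ \mathcal Z_t=\{z_{j_s}:s\in\mathbb U\cup\{t\}\}$ and $G_t=\eta\sum_{s\in\mathbb U}y_sx_{i_s}z_{j_s}^\top$.
- Compute $W_t\in\arg\max_W\ \langle G_t,W\rangle-\Psi_{\mathcal X_t,\mathcal Z_t}(W)$ and set $\bar y_t=x_{i_t}^\top W_tz_{j_t}$.
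- Predict $\hat y_t=\operatorname{sign}(\bar y_t-Y_t)$, where $Y_t=0$ in conservative mode and $Y_t$ is uniform on $(-1,1)$ otherwise.
- Receive $y_t$. If $\hat y_t\ne y_t$, add $t$ to $\mathbb M$.
- Add $t$ to $\mathbb U$ if $\hat y_t\ne y_t$ (conservative mode) or if $y_t\bar y_t<1$ (non-conservative mode).

---

**Theorem 1.** *Fix any side information $M,N$ and any sequence of examples. In **non-conservative** mode with $\eta=\sqrt{\widehat{\mathcal D}/(18T)}$, Algorithm 1 satisfies*
$$\mathbb E|\mathbb M|\le\tfrac12h(V)+\sqrt{18\,\widehat{\mathcal D}\,T}\tag{4}$$
*for all $V\in\mathbb R^{m\times n}$ with $\mathcal D^\star(V)\le\widehat{\mathcal D}$. In **conservative** mode with $\eta=1$, it satisfies*
$$|\mathbb M|\le h(V)+72\,\mathcal D^\star(V)+\sqrt{72\,\mathcal D^\star(V)\,h(V)}\tag{5}$$
*for all $V\in\mathbb R^{m\times n}$. In particular, if the labels are entries of a sign matrix $U$, then*
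$$|\mathbb M|\le72\min_{V\in\mathrm{SP}^1(U)}\mathcal D^\star(V).$$

When $V$ is a sign matrix, $\frac12h(V)$ is its number of errors, so (4) is a regret bound for the zero-one loss. By (2), Theorem 1 recovers up to constants the mistake bound of [7], the product-kernel bound, and both bounds of [1, Theorem 1] without their logarithms.

The algorithm uses the features only through the inner products within $\mathcal X_t$ and within $\mathcal Z_t$. It therefore runs unchanged in the **inductive** model. There, $M^{-1}$ and $N^{-1}$ are the kernel matrices of the rows and columns that eventually appear, and $\mathcal R_M,\mathcal R_N$ are replaced throughout by known upper bounds on the kernel diagonals. The proof is the same, and no bound on $m$ or $n$ is needed.

Each trial solves a semidefinite program with matrices of order $O(|\mathbb U|+1)$ (Appendix A.5). In conservative mode its size thus depends only on the number of mistakes so far.

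Both terms of (3) are needed. The second term is at most $\rho_M(V)$ at the comparator. If it were strongly convex by itself, a single row of $n$ arbitrary signs could be learned with $O(1)$ mistakes. The heart of the proof, Lemma 8, shows that the two terms cannot be flat in the same direction.

## 4 Optimality of the Decoupled Dimension

A margin bound is useful because it does not depend on the number of instances or on the ambient dimension. Novikoff's bound, for example, does not grow if we replace the instances by signed averages of instances. Nor does it grow if we then append coordinates that the comparator ignores, staying within the unit ball. The following definition asks the same of a bound for matrices. Since rescaling a kernel changes none of the quantities in (2), we normalize $\mathcal R_M=\mathcal R_N=1$ in this section.

**Definition 2.** *A complexity measure $F$ assigns a value $F_{M,N}(V)\in[0,\infty]$ to every real matrix $V$, of any size, and all normalized side information $M,N$ of matching size. It is **monotone** if*
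$$F_{M',N'}(AVB^\top)\le F_{M,N}(V)$$
*whenever all rows of $A$ and $B$ have $\ell_1$-norm at most one, $M'^{-1}\succeq AM^{-1}A^\top$, and $N'^{-1}\succeq BN^{-1}B^\top$. It is **homogeneous** if $F_{M,N}(cV)=c^2F_{M,N}(V)$ for all $c>0$.*

Here $AM^{-1}A^\top$ is the kernel of the averaged rows, and $M'^{-1}-AM^{-1}A^\top$ is the kernel of the appended coordinates. Homogeneity is the usual inverse-square dependence on the margin.

The condition on $M'$ says that $M'^{1/2}AM^{-1/2}$ is a contraction, so it is equivalent to $A^\top M'A\preceq M$. It follows at once that $\mathcal D^\otimes$ is monotone. Replacing $(P,Q)$ by $(AP,BQ)$ shows that $\mathcal D^{\rm c}$ and $\mathcal D^\star$ are monotone too. All three are homogeneous.

**Theorem 3.** *Let $F$ be a monotone complexity measure satisfying at least one of the following.*

*(a) For all $M,N,T$ and $f>0$, some randomized learner guarantees $\mathbb E|\mathbb M|\le\frac12h(V)+\frac12\sqrt{fT}$ on all sequences of length $T$, for all $V$ with $F_{M,N}(V)\le f$.*

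*(b) $F$ is homogeneous, and for all $M,N$ and $f>0$, some deterministic learner makes at most $f$ mistakes whenever there is a $V$ with $h(V)=0$ and $F_{M,N}(V)\le f$.*

*Then for every $V,M,N$,*
$$F_{M,N}(V)\ \ge\ \max\{\rho_M(V),\rho_N(V^\top)\}\ \ge\ \tfrac12\mathcal D^\star_{M,N}(V).$$
*Conversely, $F=72\,\mathcal D^\star$ is monotone and satisfies both (a) and (b).*

The learners in (a) and (b) may know $M$, $N$ and $f$, and may use unlimited computation. The theorem concerns dimension-free bounds only. For a fixed small matrix, a bound that uses its size, such as $mn$, can be smaller.

One might try to decouple further. A sign matrix has many real representatives, and each of the two Perceptrons could choose its own. The next proposition shows that this fails by an exponential factor.

**Proposition 4.** *For every $d$ there are $n\ge e^{d/8}$, side information $M=N$, and a class of $n\times n$ sign matrices such that every $U$ in the class satisfies*
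$$\min_{V\in\mathrm{SP}^1(U)}\rho_M(V)+\min_{V\in\mathrm{SP}^1(U)}\rho_N(V^\top)\le150(d+1),$$
*while every learner makes at least $n/2$ expected mistakes on some member of the class.*

## 5 Latent Block Structure

A sign matrix is $(k,\ell)$-*biclustered* if $U=RU^*C^\top$, where $U^*\in\{-1,1\}^{k\times\ell}$ and every row of $R\in\{0,1\}^{m\times k}$ and of $C\in\{0,1\}^{n\times\ell}$ contains a single one. For general positive definite side information, [1] bounds the quasi-dimension by
$$\mathcal D^\circ=k\operatorname{tr}(R^\top MR)\mathcal R_M+\ell\operatorname{tr}(C^\top NC)\mathcal R_N.$$
This leads to $O(\mathcal D^\circ\operatorname{mc}(U)^2)$ mistakes by [7]. Decoupling removes the margin complexity.

**Theorem 5.** *If $U=RU^*C^\top$ is $(k,\ell)$-biclustered, then*
$$\mathcal D^\star(U)\le\mathcal D^\circ\qquad\text{and}\qquad\mathcal D^\star(U)\le k\ell\big(\lambda_{\max}(R^\top MR)\mathcal R_M+\lambda_{\max}(C^\top NC)\mathcal R_N\big).$$

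*Proof.* For the first bound, use $(P,Q)=(R,\,CU^{*\top})$ in $\rho_M(U)$, so that $\|Q\|_{2,\infty}^2=k$. In $\rho_N(U^\top)$ use $(P,Q)=(C,\,RU^*)$, so that $\|Q\|_{2,\infty}^2=\ell$. For the second bound, use $(RU^*,C)$ and $(CU^{*\top},R)$ respectively, and note that $\|U^*\|^2=k\ell$. ∎

### 5.1 Side information in boxes

In [1, Section 5.1], the row classes and the column classes lie in separated boxes in $[-r,r]^d$, and the kernel is the min kernel, whose diagonal is at most $r^d$. With $\delta^*$ denoting their separation parameter, they prove $\mathcal D^\circ\le(k^2+\ell^2)(4r/\delta^*)^d$. Their mistake bound is cubic in $k$ when $k=\ell$, and they ask about the gap to the lower bound $k\ell$. Theorems 1 and 5 give at most $72(k^2+\ell^2)(4r/\delta^*)^d$ mistakes, however many rows and columns arrive. For $k=\Theta(\ell)$ this matches $k\ell$ up to the geometric factor.

### 5.2 Communities of unequal difficulty

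Now let the side information be vacuous, so $M=I$ and $N=I$. Then $\mathcal D^\star(V)\le(m+n)\|V\|_{\max}^2$, and $\mathcal D^\star$ is unchanged by adding zero rows or columns. It is also subadditive over diagonal blocks. To see this for $\rho_I$, scale each block's factorization so that $\|Q\|_{2,\infty}=1$ and take the direct sum. The transpose uses its own scalings, which is where decoupling enters.

Suppose that $U$ equals $-1$ outside some unknown blocks $U_b$ of size $m_b\times n_b$, which share no rows or columns. Choose $V_b\in\mathrm{SP}^1(U_b)$ of least max-norm, and let $V$ be $-\mathbf 1\mathbf 1^\top$ plus the block-diagonal matrix with blocks $V_b+\mathbf 1\mathbf 1^\top$. Then $V\in\mathrm{SP}^1(U)$, and the triangle inequality gives
$$\mathcal D^\star(V)\le2(m+n)+8\sum_b(m_b+n_b)\operatorname{mc}(U_b)^2 .$$
In contrast, $\mathcal D^\gamma/\gamma^2$ is at least $(m+n)\max_b\operatorname{mc}(U_b)^2$. A single difficult block already separates $\mathcal D^\star$ from all the other quantities in (2).

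**Proposition 6.** *Let $H$ be a Hadamard matrix of order $s\ge2$, let $r$ be a positive integer, and let $n=rs^2$. Take an $n\times n$ sign matrix of rank one. Form $U$ by overwriting an $rs\times rs$ submatrix with a copy of $H$ in which every row and column is repeated $r$ times. With $M=N=I$ we have $\mathcal D^\star(U)\le18n$, whereas for all $V\in\mathrm{SP}^1(U)$ and all $\gamma$,*
$$\mathcal D^\gamma(V)/\gamma^2\ge2ns,\qquad\mathcal D^{\rm c}(V)\ge n\sqrt s,\qquad\mathcal D^\otimes(V)\ge n^2 .$$

For $r=1$, Algorithm 1 makes $O(n)$ mistakes. This is optimal, since rank-one sign matrices already force $\Omega(n)$. The bounds of [1, 4, 7] are $\Omega(n^{3/2})$, and even the best single-factorization bound is $\Omega(n^{5/4})$. For $r=s$ the gaps are still polynomial, and the block has $n^{4/3}$ entries, so treating it as noise is also too expensive.

We leave open whether the guarantee of Theorem 1 can be obtained with one eigendecomposition per update, the cost of the transductive algorithm of [1].

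## A Proof of Theorem 1

Subsection A.1 proves a matrix inequality, from which Subsection A.2 derives the strong convexity of $\Psi$. Subsection A.3 analyzes the associated potential, and Subsection A.4 deduces (4) and (5). Subsection A.5 gives the semidefinite program.

### A.1 Preliminaries for the proof

If a square matrix $X$ has symmetric part $X_{\rm s}$ and antisymmetric part $X_{\rm a}$, then
$$\operatorname{tr}(X^2)=\|X_{\rm s}\|^2-\|X_{\rm a}\|^2\le\|X\|^2.\tag{6}$$

**Lemma 7.** *For square matrices $A,B$ of the same order,*
$$\operatorname{tr}\Big(\big((A+A^\top)(B+B^\top)-2AB\big)^2\Big)=2\operatorname{tr}\big((AB)^2\big)+2\operatorname{tr}\big((AB^\top)^2\big).$$

*Proof.* Put $T_1=AB$, $T_2=AB^\top$, $T_3=A^\top B$ and $T_4=A^\top B^\top$. The left side is $\operatorname{tr}((-T_1+T_2+T_3+T_4)^2)$. The trace is invariant under transposition and cyclic shifts, so
$$\operatorname{tr}(T_2T_3)=\operatorname{tr}(T_1T_4),\qquad\operatorname{tr}(T_3T_4)=\operatorname{tr}(T_1T_2),\qquad\operatorname{tr}(T_2T_4)=\operatorname{tr}(T_1T_3).$$
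Hence the cross terms cancel. In the same way, $\operatorname{tr}(T_4^2)=\operatorname{tr}(T_1^2)$ and $\operatorname{tr}(T_3^2)=\operatorname{tr}(T_2^2)$. ∎

**Lemma 8.** *Let $K,J,L$ be symmetric matrices with $L\succeq I$, and put*
$$q=2\int_0^\infty\big\|LKL^{-1}e^{-tL}J\big\|^2\,dt .$$
*If $E$ is a matrix such that $\Delta=K(L^{-1}J+JL^{-1})+E$ is symmetric, then $\|\Delta\|^2\le9(\|E\|^2+q)$.*

*Proof.* Choose an orthonormal basis in which $L=\operatorname{diag}(\lambda_a)$, so every $\lambda_a\ge1$. We split $K$ by a smooth triangular truncation. Let
$$\theta(u)=\frac{1+3u}{(1+u)^3},\qquad A_{ab}=K_{ab}\,\theta(\lambda_b/\lambda_a),\qquad B=L^{-1}J .$$
Since $\theta(u)+\theta(1/u)=1$, we have $K=A+A^\top$. Therefore $\Delta=(A+A^\top)(B+B^\top)+E$.

We first bound the right side of Lemma 7 in terms of $q$. Define the row vectors
$$f_a(s)=\sum_bK_{ab}\,e^{-s\lambda_b/\lambda_a}B_b .$$
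Row $a$ of $LKL^{-1}e^{-tL}J$ is $\lambda_af_a(\lambda_at)$. Consequently
$$\frac q2=\sum_a\lambda_a\int_0^\infty\|f_a(s)\|^2ds\ \ge\ \sum_a\int_0^\infty\|f_a(s)\|^2ds.\tag{7}$$
Let $g(s)=(3s-s^2)e^{-s}$. Direct integration gives, for $u>0$,
$$\int_0^\infty g(s)e^{-us}ds=\theta(u),\quad\int_0^\infty g'(s)e^{-us}ds=u\theta(u),\quad\int_0^\infty g^2=\frac34,\quad\int_0^\infty(g')^2=\frac74 .$$
Thus row $a$ of $AB$ is $\int_0^\infty gf_a$, and row $a$ of $L^{-1}ALB=L^{-1}AJ$ is $\int_0^\infty g'f_a$. By Cauchy–Schwarz and (7),
$$\|AB\|^2\le\frac{3q}8,\qquad\|L^{-1}AJ\|^2\le\frac{7q}8.\tag{8}$$
The matrix $AB^\top=AJL^{-1}$ is similar to $L^{-1}AJ$. So (6) and (8) give $\operatorname{tr}((AB)^2)\le3q/8$ and $\operatorname{tr}((AB^\top)^2)\le7q/8$.

Now set $\Gamma=E+2AB$. Lemma 7 gives $\operatorname{tr}((\Delta-\Gamma)^2)\le5q/2$. Because $\Delta$ is symmetric, (6) turns this into
$$\|\Delta-\Gamma_{\rm s}\|^2\le\|\Gamma_{\rm a}\|^2+\tfrac52q .$$
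Using (8) once more,
$$\|\Delta\|^2\le2\|\Gamma_{\rm s}\|^2+2\|\Delta-\Gamma_{\rm s}\|^2\le2\|\Gamma\|^2+5q\le2\big(\|E\|+\sqrt{3q/2}\big)^2+5q .$$
Since $2\sqrt{6q}\,\|E\|\le6\|E\|^2+q$, the right side is at most $8\|E\|^2+9q$. ∎

### A.2 Strong convexity of the regularizer

Fix $\mathcal X$ and $\mathcal Z$, and work in $\operatorname{span}\mathcal X\oplus\operatorname{span}\mathcal Z$. Let $\mathcal V$ consist of the vectors $(x,0)$ for $x\in\mathcal X$ and $(0,z)$ for $z\in\mathcal Z$. Write
$$\widetilde W=\begin{pmatrix}0&W\\W^\top&0\end{pmatrix},\qquad L=\begin{pmatrix}L_1&0\\0&L_2\end{pmatrix}.$$
Call $L$ admissible if both blocks are, that is, if $L\succeq I$ and $\|(L-I)u\|\le1$ for all $u\in\mathcal V$. Then $\Psi(W)=\min_L\|\widetilde WL^{-1}\|^2$. The admissible set is compact because $\mathcal V$ spans the space.

To avoid degeneracy, for $\epsilon>0$ we put
$$\Psi^\epsilon(W)=\min_{L\text{ admissible}}\ \|\widetilde WL^{-1}\|^2+\epsilon\|L-I\|^2 .$$
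By compactness, $\Psi^\epsilon\to\Psi$ pointwise as $\epsilon\to0$.

**Lemma 9.** *Let $L$ attain $\Psi^\epsilon(W)$, and put $Z=\widetilde WL^{-2}$. There is a positive definite $\Omega$ with*
$$\Omega\succeq2\int_0^\infty e^{-tL}Z^\top Ze^{-tL}\,dt\tag{9}$$
*such that, for every $W'$ and every $L'$ attaining $\Psi^\epsilon(W')$,*
$$\Psi^\epsilon(W')-\Psi^\epsilon(W)-2\langle Z,\widetilde W'-\widetilde W\rangle\ \ge\ \|\widetilde W'L'^{-1}-ZL'\|^2+\operatorname{tr}\big(\Omega(L'-L)^2\big).\tag{10}$$

*Proof.* The matrix $L$ remains a minimizer if the constraint $L\succeq I$ is relaxed to $L\succ0$. Indeed, raising all eigenvalues below one to one preserves the block structure and can only decrease $L^{-2}$ and $(L-I)^2$ in the semidefinite order.

The remaining constraints $\|(L-I)u\|^2\le1$ are convex and hold strictly at $I$. Hence there are Karush–Kuhn–Tucker multipliers $\mu_u\ge0$, vanishing on inactive constraints. Put
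$$\Sigma=\epsilon I+\sum_{u\in\mathcal V}\mu_uuu^\top,\qquad\Omega=\Sigma-Z^\top Z.$$
Both matrices are block diagonal. The Lagrangian is
$$\mathcal L(W',L')=\|\widetilde W'L'^{-1}\|^2+\operatorname{tr}\big(\Sigma(L'-I)^2\big)-\sum_u\mu_u .$$
Its derivative at $(W,L)$, when $L$ moves in a symmetric block-diagonal direction $J$, is $\operatorname{tr}(\Omega(LJ+JL))-2\operatorname{tr}(\Sigma J)$. This vanishes for all such $J$, so
$$\Omega L+L\Omega=2\Sigma.\tag{11}$$
The unique solution of this Lyapunov equation is $\Omega=2\int_0^\infty e^{-tL}\Sigma e^{-tL}dt$, which is positive definite. It follows that $\Sigma\succeq Z^\top Z$. Substituting this into the integral proves (9).

To prove (10), let $E'=\widetilde W'L'^{-1}-ZL'$. Expanding the square gives
$$\|\widetilde W'L'^{-1}\|^2=\|E'\|^2+2\langle Z,\widetilde W'\rangle-\operatorname{tr}(Z^\top ZL'^2).$$
By (11),
$$\operatorname{tr}(\Omega L'^2)-2\operatorname{tr}(\Sigma L')=\operatorname{tr}\big(\Omega(L'-L)^2\big)-\operatorname{tr}(\Omega L^2).$$
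Therefore
$$\mathcal L(W',L')=\|E'\|^2+2\langle Z,\widetilde W'\rangle+\operatorname{tr}\big(\Omega(L'-L)^2\big)+\text{const},$$
where the constant does not depend on $(W',L')$. The first and third terms vanish at $(W,L)$. Finally, $\Psi^\epsilon(W')\ge\mathcal L(W',L')$ by feasibility, and $\Psi^\epsilon(W)=\mathcal L(W,L)$ by complementary slackness. Subtracting gives (10). ∎

**Lemma 10.** *For all $x\in\mathcal X$ and $z\in\mathcal Z$, the function $W\mapsto\Psi(W)-\frac1{72}(x^\top Wz)^2$ is convex.*

*Proof.* Fix $\epsilon>0$ and a direction $H$, and put $c=(x^\top Hz)^2/72$. Take any $W$, with $L,Z,\Omega$ as in Lemma 9. Let $b(\sigma)\ge0$ be the left side of (10) at $W'=W+\sigma H$. We claim that
$$b_0:=\liminf_{\sigma\to0}\frac{b(\sigma)}{\sigma^2}\ \ge\ c.\tag{12}$$

We may assume that $b_0<\infty$. Choose a sequence $\sigma\to0$ realizing $b_0$, let $L_\sigma$ attain $\Psi^\epsilon(W+\sigma H)$, and put $E_\sigma=(\widetilde W+\sigma\widetilde H)L_\sigma^{-1}-ZL_\sigma$. Since $\Omega\succ0$, inequality (10) shows that $E_\sigma/\sigma$ and $(L_\sigma-L)/\sigma$ are bounded. Along a subsequence they converge to a matrix $E_0$ and a symmetric matrix $J$ with
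$$\|E_0\|^2+\operatorname{tr}(\Omega J^2)\le b_0 .$$
By the definitions of $E_\sigma$ and $Z$, we have $\sigma\widetilde H=E_\sigma L_\sigma+Z(L_\sigma^2-L^2)$. Dividing by $\sigma$ and passing to the limit gives
$$\widetilde H=E_0L+Z(LJ+JL).$$
Let $K=L^{-1}\widetilde WL^{-1}$. It is symmetric, and $Z=LKL^{-1}$. Multiplying the last display by $L^{-1}$ on both sides, we get
$$\Delta:=L^{-1}\widetilde HL^{-1}=K(L^{-1}J+JL^{-1})+L^{-1}E_0 .$$
The matrix $\Delta$ is symmetric, so Lemma 8 applies. By (9), its quantity $q$ is at most $\operatorname{tr}(\Omega J^2)$. Also $\|L^{-1}E_0\|\le\|E_0\|$. Hence $\|\Delta\|^2\le9b_0$.

Admissibility gives $\|L_1x\|\le2$ and $\|L_2z\|\le2$. Therefore
$$(x^\top Hz)^2\le16\,\|L_1^{-1}HL_2^{-1}\|^2=8\|\Delta\|^2\le72\,b_0,$$
which proves (12).

It remains to pass from this local statement to convexity. For $c'<c$, let $\varphi(s)=\Psi^\epsilon(W+sH)-c's^2$. This function is continuous, since (10) shows that $\Psi^\epsilon$ is convex. Applying (12) at $W+sH$ shows that, for each $s$,
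$$\varphi(s+\sigma)+\varphi(s-\sigma)>2\varphi(s)\quad\text{for all sufficiently small }\sigma\ne0.$$
If $\varphi$ exceeded one of its chords, then $\varphi$ minus that chord would have an interior maximum, contradicting this inequality. So $\varphi$ is convex. Letting $c'\to c$ and then $\epsilon\to0$ shows that $\Psi(W+sH)-cs^2$ is convex in $s$. This is the assertion of the lemma along an arbitrary line. ∎

### A.3 The potential

Define $\Phi_{\mathcal X,\mathcal Z}(G)=\max_W\langle G,W\rangle-\Psi_{\mathcal X,\mathcal Z}(W)$. The maximum is attained, since by compactness $\Psi(W)$ is at least a positive multiple of $\|W\|^2$. Note that $\Phi(0)=0$.

**Lemma 11.** *If $W_0$ attains $\Phi(G)$, then for all $x\in\mathcal X$, $z\in\mathcal Z$ and $\alpha\in\mathbb R$,*
$$\Phi(G+\alpha xz^\top)\le\Phi(G)+\alpha\,x^\top W_0z+18\alpha^2 .$$

*Proof.* Put $f(W)=\langle G,W\rangle-\Psi(W)$ and $\delta=x^\top(W-W_0)z$. By Lemma 10, for $0<s<1$,
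$$f(W_0)\ge f\big((1-s)W_0+sW\big)\ge(1-s)f(W_0)+sf(W)+s(1-s)\delta^2/72 .$$
Rearranging, dividing by $s$ and letting $s\to0$ gives
$$f(W)\le\Phi(G)-\delta^2/72.\tag{13}$$
Add $\alpha x^\top Wz=\alpha x^\top W_0z+\alpha\delta$ to both sides, and use $\alpha\delta-\delta^2/72\le18\alpha^2$. ∎

The next lemma shows that new rows and columns cannot increase the potential.

**Lemma 12.** *Let $\mathcal X\subseteq\mathcal X'$ and $\mathcal Z\subseteq\mathcal Z'$. If $G$ is a linear combination of matrices $xz^\top$ with $x\in\mathcal X$ and $z\in\mathcal Z$, then $\Phi_{\mathcal X',\mathcal Z'}(G)\le\Phi_{\mathcal X,\mathcal Z}(G)$.*

*Proof.* Let $\Pi$ be the isometric inclusion of $\operatorname{span}\mathcal X\oplus\operatorname{span}\mathcal Z$ into $\operatorname{span}\mathcal X'\oplus\operatorname{span}\mathcal Z'$. Given $W'$ and an admissible $L'$ for the larger sets, define
$$\widetilde W=\Pi^\top\widetilde W'\Pi,\qquad L=(\Pi^\top L'^2\Pi)^{1/2}.$$
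Then $\langle G,W\rangle=\langle G,W'\rangle$, and $L$ is block diagonal with $L\succeq I$. We have $L^2\succeq(\Pi^\top L'\Pi)^2$, so operator monotonicity of the square root gives $L\succeq\Pi^\top L'\Pi$. Hence
$$(L-I)^2=\Pi^\top L'^2\Pi-2L+I\preceq\Pi^\top(L'-I)^2\Pi,$$
and $L$ is admissible for the smaller sets. Finally, $L'\Pi L^{-1}$ is an isometry, so
$$\|\widetilde WL^{-1}\|=\|\Pi^\top(\widetilde W'L'^{-1})(L'\Pi L^{-1})\|\le\|\widetilde W'L'^{-1}\| .$$
Thus $(W,L)$ achieves at least the objective value of $(W',L')$. ∎

**Lemma 13.** *Let $\mathcal X=\{x_1,\dots,x_m\}$ and $\mathcal Z=\{z_1,\dots,z_n\}$. For $V\in\mathbb R^{m\times n}$, put $W=\sqrt{\mathcal R_M\mathcal R_N}\,M^{1/2}VN^{1/2}$. Then $x_i^\top Wz_j=V_{ij}$ for all $i,j$, and $\Psi_{\mathcal X,\mathcal Z}(W)\le\mathcal D^\star(V)$.*

*Proof.* The identity follows from the definition of the features. Let $V=PQ^\top$, scaled so that $\|Q\|_{2,\infty}=1$. Then $W=\bar P\bar Q^\top$, where $\bar P=\sqrt{\mathcal R_M}M^{1/2}P$ and $\bar Q=\sqrt{\mathcal R_N}N^{1/2}Q$. Take
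$$L_2=I+(\bar Q\bar Q^\top)^{1/2}.$$
It is admissible, since $\|(L_2-I)z_j\|=\|\bar Q^\top z_j\|=\|Q_j\|\le1$. Also $\bar Q\bar Q^\top\preceq L_2^2$, so $\bar Q^\top L_2^{-1}$ is a contraction. Hence
$$\|WL_2^{-1}\|^2\le\|\bar P\|^2=\mathcal R_M\operatorname{tr}(P^\top MP).$$
So the second term of (3) is at most $\rho_M(V)$. The same argument for $V^\top$, with its own factorization, bounds the first term by $\rho_N(V^\top)$. ∎

**Lemma 14.** *In either mode, for every $V\in\mathbb R^{m\times n}$,*
$$\sum_{t\in\mathbb U}y_t(V_{i_tj_t}-\bar y_t)\le\frac{\mathcal D^\star(V)}\eta+18\eta|\mathbb U| .$$

*Proof.* The potential starts at zero. By Lemma 11 with the sets $\mathcal X_t,\mathcal Z_t$, an update on trial $t$ raises it by at most $\eta y_t\bar y_t+18\eta^2$. From one update trial to the next these sets only grow, which does not raise the potential by Lemma 12. After the last update, enlarge them to the sets of all features. With $G=\eta\sum_{t\in\mathbb U}y_tx_{i_t}z_{j_t}^\top$, we obtain
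$$\Phi(G)\le\eta\sum_{t\in\mathbb U}y_t\bar y_t+18\eta^2|\mathbb U| .$$
By Lemma 13, $\Phi(G)\ge\eta\sum_{t\in\mathbb U}y_tV_{i_tj_t}-\mathcal D^\star(V)$. Combine the two inequalities and divide by $\eta$. ∎

### A.4 Proof of the regret and mistake bounds

In non-conservative mode, the probability of a mistake on trial $t$ is at most $\frac12[1-y_t\bar y_t]_+$. This quantity is positive exactly when $t\in\mathbb U$, and $\mathbb U$ does not depend on the randomization. By Lemma 14,
$$2\,\mathbb E|\mathbb M|\le\sum_{t\in\mathbb U}(1-y_t\bar y_t)\le h(V)+\frac{\widehat{\mathcal D}}\eta+18\eta T .$$
Substituting the value of $\eta$ proves (4).

In conservative mode, $\mathbb U=\mathbb M$, and $y_t\bar y_t\le0$ for $t\in\mathbb M$. Apply Lemma 14 to $cV$ with $c>0$, and divide by $c$:
$$|\mathbb M|-h(V)\le\sum_{t\in\mathbb M}y_tV_{i_tj_t}\le c\,\mathcal D^\star(V)+\frac{18|\mathbb M|}c .$$
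Taking the infimum over $c$ gives $|\mathbb M|\le h(V)+\sqrt{72\,\mathcal D^\star(V)|\mathbb M|}$. This implies $\sqrt{|\mathbb M|}\le\sqrt{h(V)}+\sqrt{72\,\mathcal D^\star(V)}$, and substituting back proves (5). ∎

### A.5 Computing the prediction

Introduce a symmetric variable $Y$ and symmetric block-diagonal variables $X,\Lambda$. The optimization in Algorithm 1 is equivalent to maximizing $\langle G_t,W\rangle-\operatorname{tr}Y$ subject to
$$\begin{pmatrix}Y&\widetilde W\\\widetilde W&X\end{pmatrix}\succeq0,\qquad\begin{pmatrix}X&\Lambda\\\Lambda&I\end{pmatrix}\succeq0,\qquad X\succeq I,\qquad u^\top(X-2\Lambda+I)u\le1\quad(u\in\mathcal V).$$
An admissible $L$ gives the feasible point $X=L^2$, $\Lambda=L$, $Y=\widetilde WL^{-2}\widetilde W$. Conversely, at a feasible point $X\succeq\Lambda^2$, so $L=X^{1/2}$ satisfies $L\succeq\Lambda$. This $L$ is therefore admissible, and $\operatorname{tr}Y\ge\|\widetilde WL^{-1}\|^2$.

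An exact solution is not needed. By (13), a feasible point whose value is within $\xi^2\eta^2/72$ of the optimum gives a value $\bar y_t$ within $\xi\eta$ of the exact one. Lemma 14 then holds with $18+\xi$ in place of $18$.

## B Proofs for Section 4

### B.1 Proof of Theorem 3

The statement about $72\,\mathcal D^\star$ follows from Theorem 1 and the discussion after Definition 2. For the lower bound, by symmetry between rows and columns it suffices to prove $F_{M,N}(V)\ge\rho_M(V)$. We may assume that $V\ne0$ and that $F_{M,N}(V)$ is finite.

Put $v_j=M^{1/2}Ve_j$. We first express the one-sided cost in dual form, using a pair of semidefinite programs familiar from quantum hypothesis testing [16].

**Lemma 15.** *There are a set $\mathcal J\subseteq[n]$, numbers $r_j>0$ and vectors $b_j\in\mathbb R^m$ for $j\in\mathcal J$, such that*
$$\langle b_j,v_j\rangle=1,\qquad\sum_{j\in\mathcal J}r_jb_jb_j^\top\preceq I,\qquad\sum_{j\in\mathcal J}r_j\ge\rho_M(V).$$

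*Proof.* Suppose that $Y\succ0$ and $Y\succeq v_jv_j^\top$ for all $j$. Then $P=M^{-1/2}Y^{1/2}$ and $Q_j=v_j^\top Y^{-1/2}$ factor $V$ with $\|Q\|_{2,\infty}\le1$, so $\rho_M(V)\le\operatorname{tr}Y$. Adding a small multiple of $I$ extends this to singular $Y$. Hence
$$\rho_M(V)\le\min\{\operatorname{tr}Y:\ Y\succeq v_jv_j^\top\ \forall j\}=\max\Big\{\sum_jv_j^\top Z_jv_j:\ Z_j\succeq0,\ \sum_jZ_j=I\Big\}.$$
The equality is strong duality, which holds with the maximum attained because the first program is strictly feasible.

At an optimum, put $r_j=v_j^\top Z_jv_j$, $\mathcal J=\{j:r_j>0\}$ and $b_j=Z_jv_j/r_j$. Then $\langle b_j,v_j\rangle=1$. Cauchy–Schwarz for the form $Z_j$ gives $r_jb_jb_j^\top\preceq Z_j$, and summing over $j$ finishes the proof. ∎

Fix $f>F_{M,N}(V)$ and a large number $c\ge1$. Let $j_1,\dots,j_T$ list each $j\in\mathcal J$ exactly $\lfloor c^2r_j\rfloor$ times. For $y\in\{-1,1\}^T$, let $A^y$ be the $T\times m$ matrix with rows
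$$A^y_t=\frac{y_t}c\,b_{j_t}^\top M^{1/2}.$$
For large $c$, every row has $\ell_1$-norm at most one. By Lemma 15, $(A^y)^\top A^y\preceq M$. Monotonicity, with $M'=I$, $B=I$ and $N'=N$, therefore shows that $V^y=A^yV$ satisfies $F_{I,N}(V^y)\le f$ for every $y$. Moreover,
$$V^y_{t,j_t}=\frac{y_t}{c}\langle b_{j_t},v_{j_t}\rangle=\frac{y_t}c .$$
Give the learner the side information $(I,N)$, and on trial $t$ present the entry $(t,j_t)$ with label $y_t$.

Under (a), draw $y$ uniformly. Any learner makes $T/2$ mistakes in expectation, while $h(V^y)=T(1-1/c)$ for every $y$. The guarantee then gives $T/c\le\sqrt{fT}$, that is, $f\ge T/c^2$.

Under (b), choose $y$ so that the deterministic learner for the threshold $c^2f$ errs on every trial. The matrix $cV^y$ has zero hinge loss and complexity at most $c^2f$. So again $f\ge T/c^2$.

As $c\to\infty$, we have $T/c^2\to\sum_jr_j\ge\rho_M(V)$. Letting $f$ decrease to $F_{M,N}(V)$ completes the proof. ∎

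### B.2 Proof of Proposition 4

Let $u_1,\dots,u_n$ be a maximal subset of $\{\pm d^{-1/2}\}^d$ with pairwise inner products at most $1/2$. By Hoeffding's inequality, each $u_i$ has inner product above $1/2$ with at most an $e^{-d/8}$ fraction of this cube. Maximality gives $n\ge e^{d/8}$.

Let $P$ have rows $(u_i,1)$, and put $M^{-1}=N^{-1}=(PP^\top+I)/3$. This kernel has unit diagonal, and
$$\operatorname{tr}(P^\top MP)=3\operatorname{tr}\big(P^\top(PP^\top+I)^{-1}P\big)\le3(d+1).$$

For $S\subseteq[n]$, let $U^S_{ij}=1$ if $i=j\in S$, and let $U^S_{ij}=-1$ otherwise. Let $Q$ have rows $(4[j\in S]u_j,-3)$, and put $V=PQ^\top$. Then
$$V_{ij}=4[j\in S]\langle u_i,u_j\rangle-3,$$
so $V\in\mathrm{SP}^1(U^S)$. Since $\|Q\|_{2,\infty}^2\le25$, we have $\rho_M(V)\le75(d+1)$. As $U^S$ is symmetric, $V'=V^\top$ also lies in $\mathrm{SP}^1(U^S)$, and $\rho_N(V'^\top)=\rho_M(V)$.

If $S$ is uniformly random, the $n$ diagonal entries of $U^S$ are independent random signs. Querying them causes $n/2$ expected mistakes. ∎

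## C Proof of Proposition 6

Write $U=U_0+E$, where $U_0$ is the rank-one sign matrix and $E$ vanishes outside the $rs\times rs$ block. We have $\mathcal D^\star(U_0)\le2n$. Repeating rows and columns does not change the max-norm, so $\|E\|_{\max}\le\sqrt s+1\le2\sqrt s$. Hence $\mathcal D^\star(E)\le2rs\cdot4s=8n$. By the triangle inequality,
$$\mathcal D^\star(U)\le\big(\sqrt{2n}+\sqrt{8n}\big)^2=18n .$$

Now let $V\in\mathrm{SP}^1(U)$. It has an $s\times s$ submatrix $V'\in\mathrm{SP}^1(H)$. The spectral norm of $H$ is $\sqrt s$, so
$$s^2\le\langle H,V'\rangle\le\sqrt s\,\|V'\|_1\le s^{3/2}\|V\|_{\max}.$$
Thus $\|V\|_{\max}\ge\sqrt s$. Whenever $\mathcal D^\gamma(V)$ is finite, it equals $2n$ and $1/\gamma\ge\|V\|_{\max}$. This proves the first lower bound.

At least $n-rs\ge n/2$ rows avoid the block. Pairing $V$ with the restriction of $U_0$ to these rows gives $\|V\|_1\ge\sqrt{(n-rs)n}\ge n/2$. For any factorization $V=PQ^\top$, the inequality of arithmetic and geometric means gives
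$$\|P\|^2\|Q\|_{2,\infty}^2+\|Q\|^2\|P\|_{2,\infty}^2\ \ge\ 2\,\|P\|\|Q\|\,\|P\|_{2,\infty}\|Q\|_{2,\infty}\ \ge\ 2\|V\|_1\|V\|_{\max}\ \ge\ n\sqrt s .$$
This proves the second lower bound. Finally, $\mathcal D^\otimes(V)=\|V\|^2\ge n^2$, because every entry of $V$ has absolute value at least one. ∎
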